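# THE WORST-CASE MINIMAX EXPONENT FOR NONLINEAR INVERSE PROBLEMS WITH RANDOM NOISE OF BOUNDED COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear operator equations in Hilbert spaces with centered noise of which only a bound on the covariance is known. The derivative of the operator is Lipschitz continuous with singular values $O(j^{-\beta})$, and the solution satisfies a Hölder source condition of order $\mu\ge 1/2$ with a small source element. We construct a randomized Gauss–Newton method whose root mean square error at noise level $\sigma$ is $O(\sigma^\kappa)$, where
$$\kappa=\min\Big\{\frac{4\mu\beta}{4\mu\beta+2\beta+1},\ \frac{4\mu^2\beta}{2\mu\beta+\beta+1}\Big\}.$$
We also construct an operator in this class for which no estimator gains more than a logarithmic factor uniformly over solutions and noise laws. The first exponent is that of the linearized problem. It is thus attainable throughout the class if and only if $4\beta\mu^2+\mu\ge\beta+1$, and bounds on finitely many higher moments do not move this threshold. For sub-Gaussian noise we attain it for all $\mu\ge1/2$. Finally, for every $\beta>1/2$ we give an operator for which the unmodified iteratively regularized Gauss–Newton method breaks down under Gaussian white noise. This disproves the two stochastic convergence theorems of Bauer, Hohage, and Munk in the generality in which they are stated.

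**Key words.** nonlinear statistical inverse problems, minimax rates, regularized Newton methods, Hilbert space processes, adaptive data analysis

**AMS subject classifications.** 65J20, 65J15, 62G05, 62C20

## 1. Introduction.

The subject of this paper is the estimation of the solution $a^\dagger$ of a nonlinear ill-posed equation
$$F(a)=u \tag{1.1}$$
from noisy data. The operator $F:D(F)\subset\mathcal X\to\mathcal Y$ acts between real, separable, infinite-dimensional Hilbert spaces. We use the noise model of Bauer, Hohage, and Munk [4],
$$u^{\rm obs}=F(a^\dagger)+\delta\eta+\sigma\xi . \tag{1.2a}$$
Here $\eta$ is deterministic with $\|\eta\|\le1$, and $\xi$ is a Hilbert space process, that is, a linear map $\varphi\mapsto\langle\xi,\varphi\rangle$ from $\mathcal Y$ to random variables, with
$$\mathbf E\langle\xi,\varphi\rangle=0,\qquad \mathbf E\langle\xi,\varphi\rangle^2\le\|\varphi\|^2\qquad\text{for all }\varphi\in\mathcal Y. \tag{1.2b}$$
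No independence is assumed. For $2\le p<\infty$ let $\Xi_p$ be the class of centered processes with $\mathbf E|\langle\xi,\varphi\rangle|^p\le\|\varphi\|^p$, so that (1.2b) means $\xi\in\Xi_2$. Let $\Xi_{\rm sg}$ be the class with $\mathbf E\exp\langle\xi,\varphi\rangle\le\exp(\|\varphi\|^2/2)$. It contains Gaussian white noise.

We assume that $F$ is Fréchet differentiable on a closed ball $B_R(a_0)\subset D(F)$ and that for all $a,b$ in this ball
$$\|F'[a]-F'[b]\|\le L\|a-b\|,\qquad \sigma_j(F'[a])\le\Lambda j^{-\beta},\quad j\in\mathbb N, \tag{1.3}$$
where $\sigma_j$ denotes singular values and $\beta>0$. The solution belongs to the source set
$$\mathcal M_{\mu,\rho}:=\{a\in B_R(a_0):\ a_0-a=(F'[a]^*F'[a])^\mu w,\ \|w\|\le\rho\},\qquad\mu\ge\tfrac12. \tag{1.4}$$
A Lipschitz derivative and (1.4) with small $\rho$ are the classical conditions under which deterministic errors have the same effect as in the linear case [1, 2, 7].

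For linear $F$ the mean square error of a spectral method depends on the noise only through its covariance. Hence the rate
$$\sigma^{\kappa_{\rm lin}},\qquad\kappa_{\rm lin}:=\frac{4\mu\beta}{4\mu\beta+2\beta+1}, \tag{1.5}$$
is attained for every $\xi\in\Xi_2$. It is minimax if the singular values are of exact order $j^{-\beta}$ (see [6]). The aim of [4] was to obtain the same rate for nonlinear $F$ by the iteratively regularized Gauss–Newton method
$$a_{k+1}=a_0+g_{\alpha_{k+1}}(T_k^*T_k)T_k^*\big(u^{\rm obs}-F(a_k)+T_k(a_k-a_0)\big),\qquad T_k=F'[a_k]. \tag{1.6}$$
Here $\alpha_k=\alpha_0q^k$ with $q\in(0,1)$, and $g_\alpha(\lambda)=(1-r_\alpha(\lambda))/\lambda$ with $r_\alpha(\lambda)=(\alpha/(\alpha+\lambda))^m$ and $m\in\mathbb N$.

The analysis in [4] assumes an exponential inequality for the propagated noise at each *fixed* point $a$. It applies this inequality at the iterates, which depend on the noise. We show that this step cannot be justified: Theorems 3.2 and 4.4 of [4] fail for a suitable operator, even with Gaussian white noise (Theorem 5.1). The deterministic results of [4] are not affected.

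This reopens the underlying question of whether the nonlinear problem is as easy as its linearization. For $\delta=0$ consider the minimax risk
$$\mathcal R(\sigma,\Xi):=\inf_{\hat a}\ \sup_{a^\dagger\in\mathcal M_{\mu,\rho}}\ \sup_{\xi\in\Xi}\ \big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2},$$
where randomized estimators are admitted, and set
$$\kappa_{\rm nl}:=\frac{4\mu^2\beta}{2\mu\beta+\beta+1},\qquad\kappa:=\min\{\kappa_{\rm lin},\kappa_{\rm nl}\}. \tag{1.7}$$
We prove that $\mathcal R(\sigma,\Xi_2)=O(\sigma^\kappa)$ for every operator satisfying (1.3) if $\rho$ is small (Theorem 3.1). Conversely, there is such an operator for which $\mathcal R(\sigma,\Xi_p)$ is at least $\sigma^\kappa$, up to a logarithmic factor, for every finite $p$ (Theorem 4.1). The linear rate is therefore guaranteed exactly when
$$\mu\ge\mu_*:=\frac{\sqrt{16\beta^2+16\beta+1}-1}{8\beta}\in\big(\tfrac12,1\big). \tag{1.8}$$
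Above this threshold no tail condition is needed. Below it, and in particular for the standard source condition $\mu=1/2$, nonlinearity can cost a power of $\sigma$. For $\mu=1/2$ and $\beta=1$ the exponent drops from $2/5$ to $1/3$. For sub-Gaussian noise there is no loss (Theorem 3.3).

Both negative results concern the worst case under (1.3), and the operators are constructed for the purpose. In the lower bound the noise law depends on $a^\dagger$ and $\sigma$, as the definition of $\mathcal R$ permits. Remark 3.4 describes a subclass of operators for which the linear rate is always attained.

Other work on nonlinear problems controls the noise by further structure. This includes errors of finite norm after a preliminary estimation step [5, 8], a fixed range of the derivative [13], and bounds that hold uniformly over a fixed class of test functions [11, 19]. Independent observations are used in [17] and in the minimax theory for means constrained to nonconvex sets [15, 16]. We know of no earlier result that identifies the exponent $\kappa_{\rm nl}$ or the threshold (1.8).

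Our method treats a Newton step as a query to the data that is chosen on the basis of earlier answers. That such queries overfit, and that perturbing the answers prevents this, is the central idea of adaptive data analysis; see Dwork et al. [9] and, for dependent or sub-Gaussian statistics, Bassily and Freund [3] and Russo and Zou [18]. We borrow this idea. Perturbation alone does not give the exponent $\kappa$ in our analysis, so we apply it to a pilot sequence that only selects subspaces for a second, unperturbed iteration. Lower bounds in that literature, such as [10], concern the answering of adversarial queries. Ours concerns a single estimator that sees all the data, and it needs a different construction.

Section 2 describes the method and decomposes its error. Convergence rates, including a bound for unknown smoothness, are proved in section 3. Section 4 contains the lower bound, and section 5 the counterexample for (1.6). The main lemma for the lower bound is proved in the appendix.

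## 2. Error decomposition.

Fix $q\in(0,1)$ and an integer $m\ge\mu$. Put $\gamma:=q^m/(12\sqrt m)$ and
$$\alpha_k:=\Lambda^2q^k,\quad \varepsilon_k:=6\rho\alpha_k^\mu,\quad \delta_k:=\frac{\rho\alpha_k^{\mu+1/2}}{\sqrt m},\quad n_k:=\Big\lceil\Big(\frac{2}{\gamma q^{k/2}}\Big)^{1/\beta}\Big\rceil .$$
These are the regularization parameter, the target accuracy, the tolerated data error, and the number of functionals used in step $k$. Throughout sections 2 and 3 we assume (1.3) and the smallness condition
$$144\,mL\rho\Lambda^{2\mu-1}\le q^{m+1/2},\qquad 6\rho\Lambda^{2\mu}\le(1-\sqrt q)R. \tag{2.1}$$
In these two sections $C$ denotes constants depending only on $m,q,\beta,\Lambda,\rho$. They can be chosen uniformly in $\mu\in[1/2,m]$. Euclidean norms are written $|\cdot|$.

**Projections.** A process $\xi$ cannot in general be evaluated at a vector that depends on $\xi$. We therefore fix an orthonormal basis $(e_i)$ of $\mathcal Y$, identify $\xi$ with the sequence $(\langle\xi,e_i\rangle)$, and use only finite linear combinations of the $e_i$ as test vectors.

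Take a countable dense family of isometries $\mathbb R^{n_k}\to\mathcal Y$ whose ranges consist of such vectors. For $b\in B_R(a_0)$ let $Q_k(b)$ be the first member for which $P_k(b):=Q_k(b)Q_k(b)^*$ satisfies
$$\|(I-P_k(b))F'[b]\|\le\gamma\sqrt{\alpha_k}. \tag{2.2}$$
It exists because $\sigma_{n_k+1}(F'[b])\le\gamma\sqrt{\alpha_k}/2$, and it depends measurably on $b$. For each deterministic $b$, (1.2b) gives
$$\mathbf E|Q_k(b)^*\xi|^2\le n_k. \tag{2.3}$$

**The iteration.** For $a,b\in B_R(a_0)$ and $v\in\mathbb R^{n_k}$ set $A:=F'[a]$ and
$$a^+:=a_0+g_{\alpha_k}(A^*A)A^*\big(Q_k(b)v-P_k(b)F(a)+A(a-a_0)\big). \tag{2.4}$$
Let $\mathcal N_k(a,b,v)$ be the metric projection of $a^+$ onto $B_{\varepsilon_{k-1}}(a)$. This is a step of (1.6) with a projected residual and a bound on the step length.

Let $Z_k\in\mathbb R^{n_k}$ be random vectors, independent of each other and of $\xi$, whose coordinates are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Put $\tau_k:=\delta_k/\sqrt{n_k}$, so that $|\tau_kZ_k|\le\delta_k$. Starting from $b_0=\hat a_0=a_0$, define the *pilot sequence*
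$$b_k:=\mathcal N_k(b_{k-1},b_{k-1},v_k),\qquad v_k:=Q_k(b_{k-1})^*u^{\rm obs}+\tau_kZ_k, \tag{2.5a}$$
and the *main sequence*
$$\hat a_k:=\mathcal N_k\big(\hat a_{k-1},\,b_{j(k)},\,Q_k(b_{j(k)})^*u^{\rm obs}\big),\qquad j(k):=\Big\lceil\frac{k-1}{2\mu}\Big\rceil\le k-1. \tag{2.5b}$$
By (2.1) we have $\sum_{k\ge0}\varepsilon_k\le R$. Both sequences therefore stay in $B_R(a_0)$ and converge to limits $b_\infty$ and $\hat a_\infty$. The method does not use $\delta$, $\sigma$, or the law of $\xi$.

The following one-step estimate adapts the decomposition of Bakushinskiĭ [1] used in [4].

**LEMMA 2.1.** *Let $a^\dagger\in\mathcal M_{\mu,\rho}$, $k\ge1$, and $a,b\in B_R(a_0)$. If*
$$\|a-a^\dagger\|\le\varepsilon_{k-1},\qquad\|b-a^\dagger\|\le\varepsilon_{j(k)},\qquad|v-Q_k(b)^*F(a^\dagger)|\le3\delta_k,$$
*then $\|\mathcal N_k(a,b,v)-a^\dagger\|\le\varepsilon_k$.*

*Proof.* Since $a^\dagger\in B_{\varepsilon_{k-1}}(a)$, the metric projection does not increase the distance to $a^\dagger$. It suffices to treat $a^+$.

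Write $\alpha,Q,P$ for $\alpha_k,Q_k(b),P_k(b)$. Put $T:=F'[a^\dagger]$, $E:=a-a^\dagger$, $E_0:=a_0-a^\dagger$, and $G:=g_\alpha(A^*A)A^*$. Then $a^+-a^\dagger$ is the sum of
$$\begin{aligned}
E^{\rm app}&:=r_\alpha(T^*T)E_0,\\
E^{\rm noi}&:=GQ\big(v-Q^*F(a^\dagger)\big),\\
E^{\rm proj}&:=G(I-P)AE,\\
E^{\rm nl}&:=GP\big(F(a^\dagger)-F(a)+AE\big)+\big(r_\alpha(A^*A)-r_\alpha(T^*T)\big)E_0 .
\end{aligned}$$

*Approximation and noise errors.* We have $\lambda^\mu r_\alpha(\lambda)\le\alpha^\mu$ and $\lambda g_\alpha(\lambda)^2\le m/\alpha$. Hence $\|G\|\le\sqrt{m/\alpha}$, $\|E^{\rm app}\|\le\varepsilon_k/6$, and $\|E^{\rm noi}\|\le\varepsilon_k/2$.

*Projection error.* Since $\mu j(k)\ge(k-1)/2$, condition (2.1) gives
$$L\varepsilon_{k-1}\le L\varepsilon_{j(k)}\le6L\rho\Lambda^{2\mu-1}\sqrt{\alpha/q}\le\frac{q^m}{24m}\sqrt\alpha. \tag{2.6}$$
Thus $\|A-F'[b]\|\le\gamma\sqrt\alpha$, and (2.2) yields $\|(I-P)A\|\le2\gamma\sqrt\alpha$. It follows that $\|E^{\rm proj}\|\le q^m\varepsilon_{k-1}/6\le\varepsilon_k/6$.

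*Nonlinearity error.* For $\Theta_A:=\alpha(\alpha+A^*A)^{-1}$ we have
$$\Theta_A-\Theta_T=\alpha^{-1}\Theta_A\big[A^*(T-A)+(T-A)^*T\big]\Theta_T .$$
The norms of $\Theta_AA^*$ and $\Theta_TT^*$ are at most $\sqrt\alpha$, and $\|T\Theta_TT^*\|\le\alpha$. So $\|(\Theta_A-\Theta_T)T^*\|\le2\|T-A\|$. Telescoping $\Theta_A^m-\Theta_T^m$ and using $\Theta_TT^*=T^*\Theta_{T^*}$, we obtain
$$\|(r_\alpha(A^*A)-r_\alpha(T^*T))T^*\|\le2m\|T-A\|.$$
By (1.4), $E_0=T^*w_0$ with $\|w_0\|\le\rho\Lambda^{2\mu-1}$. The Taylor remainder is at most $L\|E\|^2/2$. Together with (2.1) and (2.6) this gives
$$\|E^{\rm nl}\|\le\sqrt{\frac m\alpha}\,\frac L2\varepsilon_{k-1}^2+2mL\rho\Lambda^{2\mu-1}\varepsilon_{k-1}\le\Big(\frac1{48}+\frac1{72}\Big)q^m\varepsilon_{k-1}\le\frac{\varepsilon_k}6 .$$
The four bounds add up to $\varepsilon_k$. □

The bound on the step length limits the damage done by an unsuccessful step. For this reason second moments will suffice for a bound in mean square.

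**LEMMA 2.2.** *Let $a^\dagger\in\mathcal M_{\mu,\rho}$, let $(x_k)$ be either of the sequences (2.5), and let $\vartheta\in\{\kappa,\kappa_{\rm lin}\}$. Suppose that*
$$\mathbb P\{\|x_k-a^\dagger\|>\varepsilon_k\}\le C\sigma^2\varepsilon_k^{-2/\vartheta}\qquad\text{for all }k\ge1\text{ with }\delta_k\ge\delta. \tag{2.7}$$
*Then for all $k\in\mathbb N\cup\{\infty\}$*
$$\big(\mathbf E\|x_k-a^\dagger\|^2\big)^{1/2}\le C\big(q^{\mu k}+\delta^{\frac{2\mu}{2\mu+1}}+\sigma^\vartheta\big). \tag{2.8}$$

*Proof.* It suffices to consider finite $k$. Let $K\in\{0,\dots,k\}$ be maximal such that $\delta_l\ge\delta$ and $\varepsilon_l\ge\sigma^\vartheta$ for $1\le l\le K$. Then $\varepsilon_K$ is bounded by the right-hand side of (2.8).

If $\|x_l-a^\dagger\|\le\varepsilon_l$ for some $l\le k$, then
$$\|x_k-a^\dagger\|\le\varepsilon_l+\sum_{i\ge l}\varepsilon_i\le C\varepsilon_{l+1}.$$
The premise holds for $l=0$. Splitting according to the first $l\le K$ at which it fails, we get
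$$\mathbf E\|x_k-a^\dagger\|^2\le C\varepsilon_K^2+C\sum_{l=1}^K\sigma^2\varepsilon_l^{2-2/\vartheta}.$$
As $\vartheta<1$, the summands grow geometrically, and the last one is at most $\varepsilon_K^2$. □

## 3. Convergence results.

**THEOREM 3.1** (noise of bounded covariance). *Assume (1.2), (1.3), and (2.1), and let $a^\dagger\in\mathcal M_{\mu,\rho}$ with $\mu\in[1/2,m]$. Then for all $\delta\ge0$, $\sigma>0$, and $k\in\mathbb N\cup\{\infty\}$ the main sequence satisfies*
$$\big(\mathbf E\|\hat a_k-a^\dagger\|^2\big)^{1/2}\le C\big(q^{\mu k}+\delta^{\frac{2\mu}{2\mu+1}}+\sigma^\kappa\big), \tag{3.1}$$
*with $\kappa$ from (1.7).*

Thus $O(\ln\sigma^{-1})$ steps suffice, and further steps do no harm.

For the proof let $\mathbb P^0$ be the law of $(\xi,v_1,v_2,\dots)$ when the pilot sequence is computed from $F(a^\dagger)+\delta\eta$ in place of $u^{\rm obs}$. Under $\mathbb P^0$ the pilot sequence is independent of $\xi$.

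**LEMMA 3.2.** *Every event $\mathcal B$ determined by $(\xi,v_1,\dots,v_j)$ satisfies*
$$\mathbb P(\mathcal B)\le2\,\mathbb P^0(\mathcal B)+\frac{\pi^2\sigma^2}{2}\Big(\sum_{l=1}^j\frac{n_l}{\delta_l}\Big)^2. \tag{3.2}$$

*Proof.* Let $f_l$ be the density of $\tau_lZ_l$. Then $\sqrt{f_l}\in H^1(\mathbb R^{n_l})$, and its partial derivatives are orthogonal in $L^2$, each of norm $\pi/(2\tau_l)$. Hence
$$\big\|\sqrt{f_l}(\cdot-h)-\sqrt{f_l}\big\|_{L^2}\le\frac{\pi|h|}{2\tau_l},\qquad h\in\mathbb R^{n_l}. \tag{3.3}$$

Put $y_l:=Q_l(b_{l-1})^*(F(a^\dagger)+\delta\eta)$ and $\xi_l:=Q_l(b_{l-1})^*\xi$. Note that $b_{l-1}$ is a deterministic function of $v_1,\dots,v_{l-1}$. With respect to the product of the law of $\xi$ and Lebesgue measure, $(\xi,v_1,\dots,v_j)$ has density $\prod_lp_l$ under $\mathbb P$ and $\prod_lp_l^0$ under $\mathbb P^0$, where
$$p_l:=f_l(v_l-y_l-\sigma\xi_l),\qquad p_l^0:=f_l(v_l-y_l).$$
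We telescope:
$$\prod_{l}\sqrt{p_l}-\prod_l\sqrt{p_l^0}=\sum_{l=1}^j\Big(\prod_{i<l}\sqrt{p_i^0}\Big)\Big(\sqrt{p_l}-\sqrt{p_l^0}\Big)\prod_{i>l}\sqrt{p_i}.$$
In the square of the $l$th term integrate out $v_j,\dots,v_{l+1}$ and then $v_l$. By (3.3), the $L^2$ norm of this term is at most
$$\frac{\pi\sigma}{2\tau_l}\big(\mathbf E^0|\xi_l|^2\big)^{1/2}.$$
Under $\mathbb P^0$ the point $b_{l-1}$ is independent of $\xi$, so $\mathbf E^0|\xi_l|^2\le n_l$ by (2.3).

The square roots of the two densities thus differ by at most $\frac{\pi\sigma}2\sum_ln_l/\delta_l$ in $L^2$. This number also bounds $\mathbb P(\mathcal B)^{1/2}-\mathbb P^0(\mathcal B)^{1/2}$, which gives (3.2). □

*Proof of Theorem 3.1.* Let $k\ge1$ with $\delta_k\ge\delta$. Consider the event
$$\mathcal G_k:=\big\{\|b_{j(l)}-a^\dagger\|\le\varepsilon_{j(l)}\ \text{ and }\ \sigma|Q_l(b_{j(l)})^*\xi|\le\delta_l\ \text{ for }l=1,\dots,k\big\}.$$
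It is determined by $(\xi,v_1,\dots,v_{j(k)})$. On $\mathcal G_k$, induction with Lemma 2.1 gives $\|\hat a_k-a^\dagger\|\le\varepsilon_k$.

Under $\mathbb P^0$ the data error in pilot step $l\le k$ is at most $2\delta_l$. By Lemma 2.1, the conditions on $\|b_{j(l)}-a^\dagger\|$ then hold almost surely. Independence, (2.3), and Chebyshev's inequality give
$$\mathbb P^0(\mathcal G_k^c)\le\sigma^2\sum_{l\le k}\frac{n_l}{\delta_l^2}.$$
We insert this into (3.2). The terms of both sums are comparable to increasing geometric sequences, so
$$\mathbb P(\mathcal G_k^c)\le C\sigma^2\Big(\frac{n_k}{\delta_k^2}+\frac{n_{j(k)}^2}{\delta_{j(k)}^2}\Big).$$
Since $n_k\asymp\alpha_k^{-1/(2\beta)}$ and $\alpha_{j(k)}\asymp\alpha_k^{1/(2\mu)}$, we have
$$\frac{\sqrt{n_k}}{\delta_k}\asymp\alpha_k^{-(\mu+\frac12+\frac1{4\beta})}\asymp\varepsilon_k^{-1/\kappa_{\rm lin}},\qquad
\frac{n_{j(k)}}{\delta_{j(k)}}\asymp\alpha_k^{-\frac1{2\mu}(\mu+\frac12+\frac1{2\beta})}\asymp\varepsilon_k^{-1/\kappa_{\rm nl}}. \tag{3.4}$$
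This proves (2.7) with $\vartheta=\kappa$, and Lemma 2.2 applies. □

With sub-Gaussian tails we can afford an exponentially large likelihood ratio, and the pilot sequence itself attains the linear rate.

**THEOREM 3.3** (sub-Gaussian noise). *If $\xi\in\Xi_{\rm sg}$ in addition to the assumptions of Theorem 3.1, then for all $k\in\mathbb N\cup\{\infty\}$*
$$\big(\mathbf E\|b_k-a^\dagger\|^2\big)^{1/2}\le C\big(q^{\mu k}+\delta^{\frac{2\mu}{2\mu+1}}+\sigma^{\kappa_{\rm lin}}\big).$$

*Proof.* We keep the notation of Lemma 3.2. Let $\mathcal B_k$ be the event that $k$ is the first index with $\sigma|\xi_k|>\delta_k$. Let $h_l$ be the uniform density on the ball of radius $2\delta_l$ about the origin in $\mathbb R^{n_l}$.

The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, and $2\sqrt{2\pi e}<9$. Since $f_l\le\tau_l^{-n_l}$ and $f_l$ vanishes outside the ball of radius $\delta_l$, we have
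$$p_l\le9^{n_l}h_l(v_l-y_l)\qquad\text{whenever }\sigma|\xi_l|\le\delta_l .$$
Under the probability density $\prod_{l<k}h_l(v_l-y_l)$ the point $b_{k-1}$ is independent of $\xi$.

For a deterministic isometry $Q:\mathbb R^n\to\mathcal Y$ and an independent standard normal vector $g$,
$$\mathbf E\,e^{|Q^*\xi|^2/4}=\mathbf E\,e^{\langle\xi,Qg\rangle/\sqrt2}\le\mathbf E\,e^{|g|^2/4}=2^{n/2}.$$
Therefore
$$\mathbb P(\mathcal B_k)\le9^{n_1+\dots+n_{k-1}}\,2^{n_k/2}e^{-\delta_k^2/(4\sigma^2)}\le e^{n_k(C_1-x/4)},\qquad x:=\frac{\delta_k^2}{\sigma^2n_k},$$
with a constant $C_1\ge1$. If $x\ge8C_1$, this is at most $e^{-x/8}\le8/x$. In all cases $\mathbb P(\mathcal B_k)\le8C_1/x$.

If $\delta_k\ge\delta$, Lemma 2.1 gives $\|b_k-a^\dagger\|\le\varepsilon_k$ outside $\mathcal B_1\cup\dots\cup\mathcal B_k$. Summing the probabilities and using (3.4), we obtain (2.7) with $\vartheta=\kappa_{\rm lin}$. □

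*Remark 3.4.* Suppose that (2.2) can be met by projections that do not depend on $b$. Then the pilot sequence is not needed. Lemma 2.1 with $b=a$, Chebyshev's inequality, and Lemma 2.2 give (3.1) with $\kappa_{\rm lin}$ for all $\mu\ge1/2$. After enlarging $\Lambda$, this applies when the $F'[a]$ are uniformly bounded into a fixed Hilbert space whose embedding into $\mathcal Y$ has singular values $O(j^{-\beta})$. The exponent $\kappa_{\rm nl}$ is caused by the rotation of the leading singular subspaces of $F'[a]$ as $a$ varies.

**Unknown smoothness.** Normalize $\Lambda=1$. Then (2.1) does not involve $\mu$, and the sets $\mathcal M_{\mu,\rho}$ decrease with $\mu$. Let $\delta=0$, and let $\sigma\le1/e$ be known.

Let $\mu_i:=\frac12+i/\ln\sigma^{-1}$, $i=0,\dots,I$, be the grid points in $[1/2,m]$. Let $\hat a^{(i)}$ be the limit of the main sequence run with $\mu_i$. For $t\ge1$ put $\Phi(i):=Ct\sqrt{I+1}\,\sigma^{\kappa(\mu_i)}$ with $C$ from (3.1). Following Lepskiĭ [12], choose
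$$i_{\rm bal}:=\max\{i:\ \|\hat a^{(i)}-\hat a^{(l)}\|\le2\Phi(l)\text{ for all }l\le i\}.$$

**COROLLARY 3.5.** *In this setting let $\xi\in\Xi_2$ and $a^\dagger\in\mathcal M_{\mu,\rho}$ with unknown $\mu\in[1/2,m]$. With probability at least $1-t^{-2}$,*
$$\|\hat a^{(i_{\rm bal})}-a^\dagger\|\le Ct\sqrt{\ln\sigma^{-1}}\ \sigma^{\kappa(\mu)}.$$

*Proof.* Let $i_*$ be the largest index with $\mu_{i_*}\le\mu$. By Theorem 3.1 and Chebyshev's inequality, with probability at least $1-t^{-2}$ we have $\|\hat a^{(i)}-a^\dagger\|\le\Phi(i)$ for all $i\le i_*$. Since $\Phi$ is decreasing, this implies $i_{\rm bal}\ge i_*$, and the error is at most $3\Phi(i_*)$. Finally, $\sigma^{\kappa(\mu_{i_*})}\le C\sigma^{\kappa(\mu)}$ because $\kappa$ is Lipschitz continuous in $\mu$. □

## 4. Lower bounds.

We now show that the exponent $\kappa_{\rm nl}$ belongs to the problem and not to our method.

**THEOREM 4.1.** *Let $\beta>0$ and $\mu\ge1/2$. There exist an injective operator $F:\mathcal X\to\mathcal Y$ with globally Lipschitz continuous derivative and a linear operator $K$ with $\sigma_j(K)\asymp j^{-\beta}$ such that*
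$$\|Kh\|\le\|F'[a]h\|\le2\|Kh\|\qquad\text{for all }a,h\in\mathcal X, \tag{4.1}$$
*and the following holds with $a_0=0$. For all $R,\rho>0$ and $p\in[2,\infty)$ there is $c>0$ such that for all sufficiently small $\sigma$*
$$\mathcal R(\sigma,\Xi_p)\ge c\max\big\{\sigma^{\kappa_{\rm lin}},\ \sigma^{\kappa_{\rm nl}}(\ln\sigma^{-1})^{-6\mu}\big\},\qquad\mathcal R(\sigma,\Xi_{\rm sg})\ge c\,\sigma^{\kappa_{\rm lin}}. \tag{4.2}$$

**The operator.** Let $\mathcal H_M$ be the space of complex functions on $\{\pm1\}^M$. We regard it as a real Hilbert space with inner product $\operatorname{Re}\mathbf E_z[f(z)\overline{g(z)}]$, where $z$ is uniformly distributed. Define
$$\Psi:\mathbb R^M\to\mathcal H_M,\qquad\Psi(x)(z):=e^{\mathrm i\langle z,x\rangle}.$$
Using $\mathbf E_z\langle z,h\rangle^4\le3|h|^4$, we find
$$\|\Psi(x)\|=1,\quad\|\Psi'[x]h\|=|h|,\quad\Psi'[x]h\perp\Psi(x),\quad\|\Psi''[x]\|\le\sqrt3. \tag{4.3}$$

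Let $\phi_1(t):=\int_0^t(\cosh r)^{-1}dr$ and $\phi_2(t):=\ln\cosh t$. The function $\phi_1$ is odd, strictly increasing, and bounded by $\pi/2$, and $\phi_2$ is even. Moreover $(\phi_1')^2+(\phi_2')^2=1$ and $|\phi_1''|,|\phi_2''|\le1$.

For $l\ge1$ put
$$M:=2^l,\qquad S:=M^{-\beta},\qquad s:=S^{2\mu}l^{-3}\le S,$$
and define $F_l:\mathbb R^M\times\mathbb R\to\mathbb R^M\times\mathcal H_M\times\mathbb R$ by
$$F_l(x,t):=\big(Sx,\ s^2\phi_1(t/s)\Psi(x/s),\ s^2\phi_2(t/s)\big). \tag{4.4}$$
This map is injective and vanishes at $0$. By (4.3), $\|F_l''\|\le7$ and
$$F_l'[x,t]^*F_l'[x,t]=\operatorname{diag}\big((S^2+s^2\phi_1(t/s)^2)I_M,\ s^2\big). \tag{4.5}$$

Let $F$ be the orthogonal direct sum of the $F_l$. The derivatives of the blocks are uniformly bounded and uniformly Lipschitz continuous, so $F$ is Fréchet differentiable with $L=7$. By (4.5), inequality (4.1) holds for $K:=\bigoplus_l\operatorname{diag}(SI_M,s)$. The singular values of $K$ lie between those of $\bigoplus_lSI_M$ and $\bigoplus_lSI_{M+1}$, and so are of order $j^{-\beta}$.

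**The noise.** The sign of $t$ appears in the data only in the direction $\Psi(x/s)$, which depends on the unknown $x$. We shall produce data that indicate one sign at $x$ and the other sign at a random neighbor of $x$. The next lemma shows that the required perturbation can be negligible for each fixed test vector. It is proved in the appendix.

**LEMMA 4.2.** *Let $p\ge2$ and $N,M\in\mathbb N$ with $\theta:=384\,pN^2/M\le1/(8\sqrt p)$. There are $D_u\in\mathcal H_M$, $u\in\{\pm1\}^M$, such that for all $x\in\mathbb R^M$ and all $u$*
$$\Psi(x)(1+D_u)=-\Psi(x+\theta u)(1+D_{-u}), \tag{4.6}$$
*with pointwise products. Moreover, if $U$ is uniformly distributed on $\{\pm1\}^M$, then*
$$\big(\mathbf E|\langle\Psi(x)D_U,\varphi\rangle|^p\big)^{1/p}\le2^{1-N}\|\varphi\|\qquad\text{for all }\varphi\in\mathcal H_M. \tag{4.7}$$

*Proof of Theorem 4.1.* Let $l$ be the smallest index with $S^{2\mu+1}/M\le\sigma$, and let $N:=\lceil\log_2\sigma^{-1}\rceil+3$. As $\sigma\to0$,
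$$l\asymp N\asymp\ln\sigma^{-1},\qquad\frac{\theta M}{l^3}\to0,\qquad t_0:=\frac\rho2s^{2\mu}\asymp\sigma^{\kappa_{\rm nl}}(\ln\sigma^{-1})^{-6\mu}. \tag{4.8}$$
In particular, Lemma 4.2 applies for small $\sigma$. All vectors below vanish outside block $l$.

*Admissible solutions.* Put $a_\pm(x):=(sx,\pm t_0)$. By (4.5), this vector has a source element of norm at most
$$s|x|S^{-2\mu}+t_0s^{-2\mu}=\frac{|x|}{l^3}+\frac\rho2 .$$
Hence $a_\pm(x)\in\mathcal M_{\mu,\rho}$ if $|x|\le4\theta M$ and $\sigma$ is small.

*Admissible noise.* With $c_i:=s^2\phi_i(t_0/s)$ we have $|c_1|\le2$ and $F(a_\pm(x))=(Ssx,\pm c_1\Psi(x),c_2)$. Define
$$\zeta_\pm(x,u):=\big(\tfrac12Ss\theta u,\ \pm c_1\Psi(x)D_u,\ 0\big),\qquad Y_\pm(x,u):=F(a_\pm(x))+\zeta_\pm(x,u).$$
For a unit vector $\varphi$, Khintchine's inequality and (4.7) give
$$\big(\mathbf E|\langle\zeta_\pm(x,U),\varphi\rangle|^p\big)^{1/p}\le\frac{\sqrt p}2\cdot\frac{S^{2\mu+1}}M\cdot\frac{\theta M}{l^3}+2^{2-N}\le\sigma$$
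for small $\sigma$. Multiplying $\sigma^{-1}\zeta_\pm(x,U)$ by an independent random sign therefore gives a process in $\Xi_p$. With this noise and $a^\dagger=a_\pm(x)$, the data equal $Y_\pm(x,U)$ whenever the random sign is positive.

*Ambiguity.* By (4.6),
$$Y_+(x,u)=Y_-(x+\theta u,-u). \tag{4.9}$$
Let $X$ be centered normal with covariance $\theta^2MI_M$ and independent of $U$. Each shift $\theta u$ has the length of one standard deviation. So the laws of $(X+\theta U,-U)$ and $(X,U)$ have total variation distance at most $1/2$. By (4.9), the same holds for $Y_+(X,U)$ and $Y_-(X,U)$.

Let $\hat t$ be the $t$-coordinate in block $l$ of an arbitrary estimator $\hat a$. Then
$$\mathbb P\{\hat t(Y_+(X,U))\le0\}+\mathbb P\{\hat t(Y_-(X,U))>0\}\ge\tfrac12 .$$
One of the two probabilities is at least $1/4$. Since $\mathbb P\{|X|>4\theta M\}\le1/16$, there is an $x$ with $|x|\le4\theta M$ for which the corresponding probability, conditional on $X=x$, is at least $1/8$. For the associated solution and noise,
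$$\mathbb P\{\|\hat a-a^\dagger\|\ge t_0\}\ge\tfrac1{16}.$$
By (4.8) this proves the bound involving $\kappa_{\rm nl}$.

*The linear bound.* This is the usual hypercube argument. Now let $l$ be the largest index with $\sigma\sqrt M\le\rho S^{2\mu+1}$. For small $\sigma$ the points $(x,0)$ with $x\in\{\pm\sigma/S\}^M$ belong to $\mathcal M_{\mu,\rho}$, and $F_l(x,0)=(Sx,0,0)$.

Under the uniform prior and Gaussian white noise, each sign of $x$ is observed with an independent standard normal error. It is therefore misjudged with probability bounded away from zero. The Bayes risk for the squared error is at least $cM\sigma^2/S^2\asymp\sigma^{2\kappa_{\rm lin}}$. Gaussian white noise belongs to $\Xi_{\rm sg}$, and to $\Xi_p$ after division by $\sqrt p$. □

Combining Theorems 3.1, 3.3, and 4.1 gives the following.

**COROLLARY 4.3.** *For the operator of Theorem 4.1, $\rho$ satisfying (2.1), and every $p\in[2,\infty)$,*
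$$\lim_{\sigma\to0}\frac{\ln\mathcal R(\sigma,\Xi_p)}{\ln\sigma}=\kappa,\qquad\mathcal R(\sigma,\Xi_{\rm sg})\asymp\sigma^{\kappa_{\rm lin}}.$$
*Consequently, the bound $\mathcal R(\sigma,\Xi_p)=O(\sigma^{\kappa_{\rm lin}})$ holds for all operators satisfying (1.3) and all sufficiently small $\rho$ if and only if $\mu\ge\mu_*$.*

Indeed, $\kappa_{\rm nl}\ge\kappa_{\rm lin}$ is equivalent to $4\beta\mu^2+\mu\ge\beta+1$, which is (1.8).

*Remark 4.4.* Adding independent noise of a fixed law cannot help a randomized estimator. The first bound in (4.2) therefore persists for noise $W+\epsilon\xi$, where $W$ is Gaussian white noise, $\xi\in\Xi_p$ is independent of $W$, and $\epsilon>0$ is fixed. For $\mu<\mu_*$, arbitrarily small perturbations of the Gaussian model in this sense change the minimax exponent.

We have not determined the exact logarithmic factor. Nor have we determined the exponent for tail conditions between $\Xi_p$ and $\Xi_{\rm sg}$, or under the pointwise exponential inequality of [4], when $\mu<\mu_*$.

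## 5. Breakdown of the unmodified iteration.

**THEOREM 5.1.** *Let $\beta>1/2$. There exist an operator $F:\mathcal X\to\mathcal Y$ and a unit vector $e\in\mathcal X$ with the following properties.*

*(i) $F'$ is globally Lipschitz continuous, $\sigma_j(F'[a])\asymp j^{-\beta}$ uniformly in $a$, and $F'[a]^*F'[a]e=e$. In particular, for $a_0=0$ the solution $a^\dagger=\rho e$ satisfies source conditions of every order with $\|w\|=\rho$.*

*(ii) Let $u^{\rm obs}=F(\rho e)+\sigma\xi$ with Gaussian white noise, and fix any $m,q,\alpha_0,\rho,R$. The iterates (1.6) with $a_0=0$ exist almost surely. With probability tending to $1$ as $\sigma\to0$, they leave $B_R(0)$ within $O(\sqrt{\ln\sigma^{-1}})$ steps.*

*Proof.* The operator will record the signs of $M$ noise coordinates and then amplify the record by means of the same noise.

*The operator.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3/4]$ and equals $1$ on $[4/5,\infty)$. For $l\ge l_0$, with $l_0$ large, put
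$$M:=2^l,\quad S:=M^{-\beta},\quad\epsilon:=M^{-\sqrt l},\quad\phi(t):=\int_0^t\min\{r_+,M^{-1/8}\}\,dr .$$
For $c\in\{\pm1\}^M$ and $x\in\mathbb R^M$ let $\chi_c(x):=\prod_i\chi(M^2c_ix_i/S)$. For $z=(z_c)\in\mathbb R^{2^M}$ define
$$F_l(x,z):=Sx+\sum_c\epsilon\chi_c(x)\sin(z_c)\frac c{\sqrt M}+\sum_c\phi(z_c)\,\chi\Big(\frac{z_c}{|z|}\Big)\frac c{\sqrt M}\in\mathbb R^M, \tag{5.1}$$
where the last sum is $0$ at $z=0$. Let $F$ be the direct sum of the identity on a line $\mathbb Re$ and the $F_l$.

The $\chi_c$ have disjoint supports. The first two derivatives of the first sum are therefore bounded by $C\epsilon M^5/S^2\le S$. Its derivative with respect to $z$ is bounded by $\epsilon$.

The cones $\{z_c\ge\frac34|z|\}$ meet only at $0$. The first two derivatives of $\chi(z_c/|z|)$ are $O(|z|^{-1})$ and $O(|z|^{-2})$, with absolute constants. Also $\phi(z_c)\le|z|\phi'(z_c)$, and $\phi'$ is $1$-Lipschitz. So the derivative of the second sum is bounded by $C\min\{|z|,M^{-1/8}\}$ and is Lipschitz continuous with an absolute constant.

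It follows that $F_l'$ differs from $(SI_M,0)$ by an operator of rank at most $2$, and
$$\|F_l'\|\le CM^{-1/8}. \tag{5.2}$$
At most two singular values of $F_l'$ exceed $S$, and at least $M-2$ are at least $S$. By (5.2) the exceptional ones decay geometrically in $l$. This proves (i).

*Existence of the iterates.* The iteration decouples into finite-dimensional blocks. In block $l$ write $a_k=(x_k,z_k)$, and let $\xi\in\mathbb R^M$ now denote the standard normal noise of that block. Then
$$a_{k+1}=T_k^*h_k,\qquad h_k:=g_{\alpha_{k+1}}(T_kT_k^*)\big(\sigma\xi-F_l(a_k)+T_ka_k\big). \tag{5.3}$$
We have $|x_{k+1}|\le2S|h_k|$ and $|z_{k+1}|\le(\epsilon+C|z_k|)|h_k|$. Almost surely $|\xi|\le2\sqrt M$ for all large $l$. For fixed $\sigma$, induction on $k$ gives
$$|x_k|=O(M^{1/2-\beta}),\qquad|z_k|=O(\epsilon M^{k/2})\qquad\text{as }l\to\infty .$$
These bounds are square summable in $l$, so every iterate belongs to $\mathcal X$.

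*Growth.* Choose $l$ with $\sigma^{-8}\le M<2\sigma^{-8}$, and put $\bar k:=\lceil4\sqrt l\rceil+2$. With probability tending to $1$,
$$\min_i|\xi_i|\ge M^{-3/2},\qquad|\xi|\le2\sqrt M,\qquad\sum_i|\xi_i|\ge M/2.$$
On this event let $c$ be the vector of signs of $\xi$. Suppose that $|a_k|\le R$ for all $k\le\bar k$.

For these $k$ we have $M^{-o(1)}\le\alpha_k\le\alpha_0$. Since $g_\alpha(\lambda)=\frac m\alpha(1+O(\lambda/\alpha))$, equations (5.2) and (5.3) give
$$h_k=\frac{m\sigma}{\alpha_{k+1}}\big(\xi+o(\sqrt M)\big)$$
uniformly for $k<\bar k$. As $\sigma\sqrt M\ge M^{3/8}$, for small $\sigma$ we obtain
$$\varrho_k:=\langle c/\sqrt M,h_k\rangle\ge2M^{1/4},\qquad|h_k|\le5\varrho_k. \tag{5.4}$$

The first step gives $z_1=0$ and $x_1=Sg_{\alpha_1}(S^2)\sigma\xi$. Hence $M^2c_ix_{1,i}/S\ge1$ for all $i$, so $\chi_c(x_1)=1$. The second step gives $z_2=\epsilon\varrho_1e_c$, where $e_c$ is the coordinate vector with index $c$. Thus for $k=2$
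$$z_{k,c}\ge\tfrac45|z_k|,\qquad z_{k,c}\ge\epsilon M^{1/4}. \tag{5.5}$$

If (5.5) holds for some $k<\bar k$, then (5.1), (5.3), and (5.4) yield
$$|z_{k+1}-\varrho_k\phi'(z_{k,c})e_c|\le5\epsilon\varrho_k\le5M^{-1/4}\varrho_k\phi'(z_{k,c}).$$
So (5.5) holds for $k+1$, and $z_{k+1,c}\ge M^{1/4}\min\{z_{k,c},M^{-1/8}\}$. By induction,
$$z_{k,c}\ge\min\{\epsilon M^{(k-1)/4},M^{1/8}\},\qquad 2\le k\le\bar k .$$
For $k=\bar k$ this gives $|a_{\bar k}|\ge M^{1/8}>R$, a contradiction. □

**COROLLARY 5.2.** *Theorems 3.2 and 4.4 of [4] do not hold as stated.*

*Proof.* Take the problem of Theorem 5.1 with small $\rho>0$, large $\alpha_0$, $\eta=0$, and $\delta=\sigma$. The Lipschitz and source conditions of [4] hold. The noise conditions (2.8) of [4] hold with $\varphi_{\rm noi}(\alpha)=C\alpha^{-1/2-1/(4\beta)}$, by (2.9) and the appendix of that paper.

The approximation error is $\rho r_{\alpha_k}(1)\asymp\alpha_k^m$. Hence the numbers of steps $K$ and $K_{\max}$ prescribed in the two theorems are of order $\ln\sigma^{-1}$. Both procedures return $a_0$ if an iterate leaves $B_{2R}(a_0)$ before then. By Theorem 5.1 their error equals $\rho$ with probability tending to $1$, whereas the asserted bounds tend to $0$. □

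Stopping before the exit does not restore a polynomial rate. During the first $\bar k$ steps the error in the direction $e$ is at least $\exp(-C\sqrt{\ln\sigma^{-1}})$ with probability tending to $1$. For the same operator and small $\rho$, the pilot sequence attains $\sigma^{\kappa_{\rm lin}}$ by Theorem 3.3.

## Appendix. Proof of Lemma 4.2.

We use Bonami's hypercontractive inequality [14, Chapter 9]. Let $U$ be uniform on $\{\pm1\}^M$ and $U_J:=\prod_{i\in J}U_i$. For real coefficients $c_J$ and $p\ge2$,
$$\Big(\mathbf E\Big|\sum_Jc_JU_J\Big|^p\Big)^{2/p}\le\sum_J(p-1)^{|J|}c_J^2. \tag{A.1}$$

Put $\lambda:=1/(8\sqrt p)$ and $\lambda_0:=\lambda/(2N^2)$. The hypothesis reads $\theta=6N^2/(\lambda^2M)\le\lambda$, and it implies $N\le M/2$.

**A kernel of order $N$.** Let $\omega_0$ be the density of a sum of $N+1$ independent variables that are uniform on $[-\lambda_0,\lambda_0]$. The derivative of the uniform density is a measure of total variation $1/\lambda_0$. Hence $\|\omega_0^{(i)}\|_{L^1}\le\lambda_0^{-i}$ for $0\le i\le N$. Set
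$$\omega(t):=\sum_{r=1}^N(-1)^{r+1}\binom Nr\frac1r\,\omega_0\Big(\frac tr\Big).$$
This function is even and supported in $[-\lambda,\lambda]$. Since $N$th differences annihilate polynomials of degree less than $N$, we have
$$\int\omega=1,\qquad\int t^j\omega(t)\,dt=0\quad(1\le j<N),\qquad\|\omega^{(i)}\|_{L^1}\le2^N\lambda_0^{-i}\quad(0\le i\le N). \tag{A.2}$$

**Definition of $D_u$.** Let
$$H_u(z):=\int\prod_{i=1}^M(1+tu_iz_i)\,\omega(t)\,dt,\qquad D_u(z):=H_u(z)\big(1-e^{\mathrm i\theta\langle u,z\rangle}\big)-1 .$$
As $\omega$ is even, $H_{-u}=H_u$. Both sides of (4.6) thus equal $H_u\cdot(\Psi(x)-\Psi(x+\theta u))$.

**Fourier coefficients.** For $v=\pm1$ we have $(1+tv)e^{\mathrm i\theta v}=A(t)+B(t)v$ with
$$A(t):=\cos\theta+\mathrm it\sin\theta,\qquad B(t):=t\cos\theta+\mathrm i\sin\theta .$$
On $[-\lambda,\lambda]$ we have $|A|\le1$ and $|B|\le2\lambda$. Expanding the products gives $D_u(z)=\sum_Jd_{|J|}u_Jz_J$, where
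$$d_j=\int t^j\omega\,dt-\mathbf 1_{\{j=0\}}-\int A^{M-j}B^j\omega\,dt .$$

For $j\ge N$, (A.2) gives
$$|d_j|\le2^N\big(\lambda^j+(2\lambda)^j\big)\le2(4\lambda)^j .$$

For $j<N$ the first two terms of $d_j$ cancel. The function $A$ is affine with slope $\mathrm i\sin\theta$. So $A^{M-j}$ has an $N$th antiderivative that is a multiple of $A^{M-j+N}$, with modulus at most
$$\big(\tfrac M2\sin\theta\big)^{-N}\le\Big(\frac4{M\theta}\Big)^N\qquad\text{on }[-\lambda,\lambda].$$
Also $|(B^j)^{(i)}|\le N^i$ there. Leibniz's rule and (A.2) yield
$$\|(B^j\omega)^{(N)}\|_{L^1}\le2^N(N+\lambda_0^{-1})^N\le(6N^2/\lambda)^N .$$
Integrating by parts $N$ times, we find
$$|d_j|\le\Big(\frac{24N^2}{\lambda M\theta}\Big)^N=(4\lambda)^N .$$

Since $4\lambda\sqrt p=1/2$, the two cases together give
$$p^{j/2}|d_j|\le2^{1-N}\qquad\text{for }0\le j\le M. \tag{A.3}$$

**Moments.** For $\varphi\in\mathcal H_M$ let $\varphi_J:=\mathbf E_z[z_J\Psi(x)(z)\overline{\varphi(z)}]$. As $|\Psi(x)(z)|=1$, Parseval's identity gives $\sum_J|\varphi_J|^2=\|\varphi\|^2$. Moreover,
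$$\langle\Psi(x)D_U,\varphi\rangle=\sum_J\operatorname{Re}\big(d_{|J|}\varphi_J\big)U_J .$$
Now (4.7) follows from (A.1) and (A.3). □
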